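\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Point-to-Point Proof of the Capacity of Degraded and
Reversely-Degraded Gaussian Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Gaussian relay channel with positive link gains and correlated
noises, in full-duplex mode and in half-duplex mode with a fixed schedule.
Zhang, Jiang, Goldsmith, and Cui determined its capacity at the two correlation
coefficients that make it degraded or reversely degraded. We give one short,
self-contained proof for both coefficients and both modes. The converse reads
any relay code in two ways as a transmission over a scalar Gaussian channel
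with feedback. It needs neither the cut-set theorem nor an optimization over
input distributions. Achievability uses the known sliding-window code, analyzed
with a single point-to-point test. We also give brief proofs of the
accompanying results on the Compress-and-Forward (CF) and Amplify-and-Forward
(AF) rate formulas: monotonicity over negative correlation, monotonicity in the
relay power, and the optimal split of a total power budget for full-duplex CF
and for AF. One AF allocation formula in the arXiv version of their paper is
corrected.
\end{abstract}

\section{Introduction}\label{sec_intro}
The study of relaying goes back to van der Meulen~\cite{meulen}. Cover and
El~Gamal~\cite{cover} proved the max-flow min-cut (cut-set) bound, developed
Decode-and-Forward (DF) and CF, and found the capacity of degraded and
reversely-degraded relay channels. Half-duplex Gaussian bounds were obtained
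in~\cite{anders}. Capacity results followed for degraded half-duplex
channels~\cite{vwl} and for parallel channels whose components are degraded in
either direction~\cite{lvp}.

Zhang, Jiang, Goldsmith, and Cui~\cite{zjgc}, continuing~\cite{jgc}, let the
noises at the relay and the destination be correlated. Their main result
\cite[Theorems 1 and 3]{zjgc} gives the capacity, in both duplex modes, when
the correlation coefficient is the ratio of the weaker to the stronger
normalized amplitude gain of the two links leaving the source. DF is optimal
if the relay has the stronger link, and direct transmission is optimal
otherwise. For other coefficients, Zhou and Yu~\cite{zhouyu} located the
full-duplex capacity within a constant gap.

The proof in~\cite{zjgc} substitutes the special coefficients into four
propositions, whose proofs are left to~\cite{cover,anders}. The simplest
complete route we know is the one in \cite[Ch.~16]{elgamalkim}. Its converse
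has three stages: prove the cut-set inequalities for a general relay channel,
reduce them to a single letter with a time-sharing variable, and maximize the
resulting mutual informations over all input distributions under the power
constraints. The direct Gaussian converse of~\cite{cover} also starts from the
cut-set inequalities, and then works with the conditional means and variances
of the source symbols given the relay symbols.

In this work, we replace these stages by one observation. A receiver that can
reconstruct the relay's past observations can compute the relay's next symbol
$X_2$. For such a receiver, a noisy observation of $X_1-\lambda X_2$ is as
useful as a noisy observation of the source symbol $X_1$, for any constant
$\lambda$. We choose one $\lambda$ for the whole code so that
$X_1-\lambda X_2$ has small power. Both terms of the capacity formula then
become the ordinary bound for a scalar Gaussian channel with feedback, once
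with this input and once with the total signal arriving at the destination.
The only computation is the expansion of two squares, and all four cases are
handled together.

The capacity formulas are not new, and neither is the code. We use the
block-Markov superposition of~\cite{cover} with the sliding-window decoding of
Carleial~\cite{carleial} and Xie and Kumar~\cite{xiekumar}, and with the
half-duplex message splitting of~\cite{anders}. Each decoding step is
Shannon's threshold test~\cite{shannon}, so no binning, typical sets, or
discretization are needed. A different reduction of DF to point-to-point codes
appears in~\cite{khina}. The residual $X_1-\lambda X_2$ is also familiar: it
bounds a conditional variance in the single-letter calculation
of~\cite{elgamalkim}. Our simplification is to use it as the input of a
channel, which removes the need for a single-letter bound.

Section~\ref{sec_model} fixes the model. Section~\ref{sec_bounds} proves the
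capacity result, Theorem~\ref{thm_capacity}, and then turns to negative
correlation. Section~\ref{sec_power} treats power allocation,
Section~\ref{sec_num} gives the example behind our correction, and
Section~\ref{sec_conc} concludes. The proof of Theorem~\ref{thm_capacity}
occupies Sections~\ref{sub_upper}--\ref{sub_cap} and the Appendix. From
information theory it assumes only the basic rules for entropy and mutual
information, Fano's inequality, and the fact that the Gaussian law maximizes
entropy for a given second moment.

\section{Channel Model}\label{sec_model}
We use the model of~\cite{zjgc} with both outputs scaled to unit noise
variance. In terms of the normalized gains of that paper, put
\[
a=\sqrt{\gamma_{21}},\qquad b=\sqrt{\gamma_{31}},\qquad c=\sqrt{\gamma_{32}},
\qquad \Gamma(x)=\tfrac12\log_2(1+x).
\]
The gains $a,b,c$ and all power budgets are positive.

\subsection{Full-Duplex Mode}
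At time $i$, the relay and the destination observe
\begin{equation}\label{eq_model}
Y_1(i)=aX_1(i)+Z_1(i),\qquad Y(i)=bX_1(i)+cX_2(i)+Z(i).
\end{equation}
The pairs $(Z_1(i),Z(i))$ are independent over time and of the uniformly
distributed message $M$. Each pair is jointly Gaussian with zero means, unit
variances, and correlation coefficient $\rho$. The source symbols are
functions of $M$, and $X_2(i)$ is a function of the relay's observations
before time $i$. The average power budgets are $P_1$ at the source and $P_2$
at the relay. The capacity is the supremum of the rates at which $M$ can be
recovered from $Y^n=(Y(1),\dots,Y(n))$ with vanishing average error
probability.

\subsection{Half-Duplex Mode}
A fixed schedule splits each time slot into two phases. In phase~1, a fraction
$\alpha\in(0,1)$ of the slot, the relay observes $Y_1$ and sends $X_2=0$. In
phase~2 it observes nothing and transmits with budget $P_2$. The source has
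budget $P_1^{(j)}$ in phase~$j$.

To treat the modes together, we regard full-duplex operation as consisting of
phase~2 alone, with the relay listening during it. Let $\alpha_j$ be the
fraction of time in phase $j$, let $p_j$ be the source budget there, and let
$g_j$ be the largest gain from the source to a listening receiver:
\[
\begin{array}{l|ccc}
 &(\alpha_1,\alpha_2)&(p_1,p_2)&(g_1,g_2)\\ \hline
\text{full-duplex}&(0,\,1)&(0,\,P_1)&(0,\,\max\{a,b\})\\
\text{half-duplex}&(\alpha,\,1-\alpha)&(P_1^{(1)},\,P_1^{(2)})&(\max\{a,b\},\,b)
\end{array}
\]
A block of $n$ channel uses consists of whole slots and has $\alpha_jn$ uses
in phase $j$. We ignore rounding, which changes the bounds by $o(n)$ bits.
Our converse needs the power constraints only in expectation, and our codes
meet them for every message and noise realization. The result therefore holds
under either convention.

\section{Capacity Upper Bounds and Achievable Rates}\label{sec_bounds}
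For $r\in[0,1]$, define
\[
s_1=p_1,\qquad s_2=(1-r^2)p_2,\qquad
t_1=0,\qquad t_2=\bigl(br\sqrt{p_2}+c\sqrt{P_2}\bigr)^2,
\]
so that $b^2s_2+t_2=b^2p_2+c^2P_2+2rbc\sqrt{p_2P_2}$, and put
\[
A(r)=\sum_{j=1}^2\alpha_j\Gamma(g_j^2s_j),\qquad
B(r)=\sum_{j=1}^2\alpha_j\Gamma(b^2s_j+t_j).
\]
We use the two halves of the classical point-to-point Gaussian coding theorem
in the following form. Each is proved in a few lines in the Appendix.

\begin{Proposition}[\textbf{Point-to-point bounds}]\label{prop_p2p}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D$ be independent of $M$. For $i\le n$, let
$W(i)=X(i)+Z_0(i)$, where $Z_0(i)\sim\mathcal N(0,1)$ is independent of
$(M,D,W^{i-1},X(i))$. If the average of $\E X(i)^2$ over phase $j$ is at most
$\sigma_j$, then $I(M;W^n,D)\le n\sum_j\alpha_j\Gamma(\sigma_j)$.
\item[(b)] Draw $2^{nR}$ words of length at most $2n$ with independent
$\mathcal N(0,1)$ entries. One word $U$, whose index is independent of the
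codebook, is observed as $\sqrt{\tau_i}\,U(i)+Z_0(i)$. Here the $\tau_i$ lie
in a fixed finite set, and the noises are i.i.d.\ $\mathcal N(0,1)$,
independent of the index and the codebook. If
$\sum_i\Gamma(\tau_i)\ge n(R+2\epsilon)$ for a fixed $\epsilon>0$, the index
can be decoded with error probability, averaged over the codebook, tending
to zero.
\end{enumerate}
\end{Proposition}

\subsection{Upper Bound}\label{sub_upper}
\begin{Proposition}[\textbf{Upper bound in both modes}]\label{prop_upper}
If $\rho=\min\{a,b\}/\max\{a,b\}$, the capacity is at most
$\max_{0\le r\le1}\min\{A(r),B(r)\}$.
\end{Proposition}

\begin{proof}
Fix a code of length $n$, and let $\kappa$ be the average of $\E[X_1X_2]$ over
phase~2. Set
\[
r=\max\{\kappa,0\}/\sqrt{p_2P_2},\qquad \lambda=r\sqrt{p_2/P_2}.
\]
Then $r\le1$ by the Cauchy--Schwarz inequality, and
$\lambda\kappa=\lambda^2P_2=r^2p_2$. Expanding the squares, and recalling that
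$X_2=0$ in phase~1, we find that on average over phase $j$,
\begin{equation}\label{eq_powers}
\E(bX_1+cX_2)^2\le b^2s_j+t_j,\qquad \E(X_1-\lambda X_2)^2\le s_j .
\end{equation}
Proposition~\ref{prop_p2p}(a), with $W=Y$ and constant $D$, gives
$I(M;Y^n)\le nB(r)$.

For the other bound, let $Z_0(i)$ be the noise of the strongest listening
receiver at time $i$, and put $L=g_jX_1+Z_0$ in phase $j$. Our choice of
$\rho$ lets us rewrite \eqref{eq_model} as follows:
\begin{equation}\label{eq_table}
\begin{array}{l|cccc}
 &Z_0&D&Y_1&Y-cX_2\\ \hline
\text{relay listens, }a\ge b&Z_1&Z-\rho Z_1&L&\rho L+D\\
\text{relay listens, }a<b&Z&Z_1-\rho Z&\rho L+D&L\\
\text{relay does not listen}&Z&0&\text{none}&L
\end{array}
\end{equation}
In each row, $D$ and $Z_0$ are jointly Gaussian and uncorrelated, hence
independent. Now consider the scalar channel
\[
W=g_j(X_1-\lambda X_2)+Z_0 .
\]
The pair $(W^n,D^n)$ determines $Y^n$. Indeed, suppose that the relay's
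observations before time $i$ have been reconstructed. They give $X_2(i)$,
hence $L(i)=W(i)+g_j\lambda X_2(i)$, and hence all observations at time $i$
by~\eqref{eq_table}.

The input of this channel at time $i$ and its past outputs are functions of
$(M,D^n,Z_0^{i-1})$, which is independent of $Z_0(i)$. Thus
Proposition~\ref{prop_p2p}(a) and \eqref{eq_powers} give
\[
I(M;Y^n)\le I(M;W^n,D^n)\le nA(r).
\]
If the code has rate $R$ and error probability $P_e$, Fano's inequality now
yields $(1-P_e)R\le\min\{A(r),B(r)\}+1/n$. Maximize the right side over $r$
and let $n\to\infty$.
\end{proof}

\begin{Remark}
The same proof gives the bounds of \cite[Propositions 1 and 2]{zjgc} for
every $|\rho|<1$. Let $\mathbf z=(Z_1,Z)^{\mathsf T}$ have covariance
$\Sigma$, and let $\mathbf h=(a,b)^{\mathsf T}$. While the relay listens,
replace $g_j$ by $g>0$ and take
\[
g^2=\mathbf h^{\mathsf T}\Sigma^{-1}\mathbf h
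=\frac{a^2+b^2-2\rho ab}{1-\rho^2},\qquad
Z_0=\mathbf h^{\mathsf T}\Sigma^{-1}\mathbf z/g,\qquad
D=\mathbf z-\mathbf hZ_0/g .
\]
Then $Z_0$ is standard Gaussian and independent of $D$, and
$(Y_1,Y-cX_2)^{\mathsf T}=\mathbf hL/g+D$ takes the place
of~\eqref{eq_table}.
\end{Remark}

\subsection{Decode-and-Forward}\label{sub_df}
\begin{Proposition}[\textbf{Achievable rates in both modes}]\label{prop_df}
For every $\rho$, direct transmission achieves
$\sum_j\alpha_j\Gamma(b^2p_j)$. If $a\ge b$, DF achieves
$\min\{A(r),B(r)\}$ for every $r\in[0,1]$.
\end{Proposition}

\begin{proof}
Let $a\ge b$, and let $\ell$ be the phase in which the relay listens. Put
$R_0=0$ in full-duplex mode and $R_0=\alpha_2\Gamma(b^2s_2)$ in half-duplex
mode. Since $\Gamma(s+t)=\Gamma(s)+\Gamma(t/(1+s))$, both modes satisfy
\begin{equation}\label{eq_split}
A(r)-R_0=\alpha_\ell\Gamma(a^2s_\ell),\qquad
B(r)-R_0=\alpha_\ell\Gamma(b^2s_\ell)
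+\alpha_2\Gamma\Bigl(\frac{t_2}{1+b^2s_2}\Bigr).
\end{equation}

Use $K+1$ blocks of length $n$. Block $k\le K$ carries a relayed message
$M_k$, of rate below both quantities in \eqref{eq_split}, and a direct message
$J_k$, of rate below $R_0$. A message whose rate bound is zero is a known
constant, as are $M_0$, $M_{K+1}$, and $J_{K+1}$. For each block, draw three
new codebooks with independent $\mathcal N(0,1)$ entries: $U_k$ on the
listening uses, $U'_k$ on the remaining uses (if any), and $V_k$ on phase~2.
Let $F_k$ be the length-$n$ word made up of $U_k(M_k)$ and $U'_k(J_k)$, and
set $V_k=0$ in phase~1. In phase $j$ of block $k$, the nodes send
\[
X_1=\sqrt{s_j}\,F_k+r\sqrt{p_2}\,V_k(M_{k-1}),\qquad
X_2=\sqrt{P_2}\,V_k(M_{k-1}).
\]

Consider first the ideal system in which every relay transmission and every
subtraction uses the true earlier messages. For each $k\le K$ there are three
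tests.
\begin{enumerate}
\item The relay subtracts the $V_k$ term from block $k$ and decodes $M_k$ from
$a\sqrt{s_\ell}\,U_k(M_k)+Z_1$.
\item The destination subtracts the $V_k$ term from block $k$. It decodes
$M_k$ from the listening uses of that block together with phase~2 of block
$k+1$, that is, from
\[
b\sqrt{s_\ell}\,U_k(M_k)+Z\qquad\text{and}\qquad
\sqrt{t_2}\,V_{k+1}(M_k)+\bigl[b\sqrt{s_2}\,F_{k+1}+Z\bigr].
\]
The bracket is i.i.d.\ $\mathcal N(0,1+b^2s_2)$. It is independent of $M_k$,
the codebook $(U_k,V_{k+1})$, and the noise in block $k$.
\item The destination decodes $J_k$ from the remaining uses of block $k$,
where it now has $b\sqrt{s_2}\,U'_k(J_k)+Z$.
\end{enumerate}
By \eqref{eq_split} and Proposition~\ref{prop_p2p}(b), all $3K$ tests succeed
with probability tending to one as $n\to\infty$. The real system, which uses
decoded messages, agrees with the ideal one until the first failure. Its error
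probability therefore also tends to zero.

To enforce the power constraints, design the code for budgets multiplied by
$1-\delta$. A node stays silent in any block where it would exceed a true
budget, and we count this as a failure. In the ideal system its probability
tends to zero by the law of large numbers. Fix codebooks that do at least as
well as the average. Letting $K\to\infty$ and $\delta\to0$ gives every rate
below $\min\{A(r),B(r)\}$.

For direct transmission, the relay stays silent, and we apply
Proposition~\ref{prop_p2p}(b) with the same treatment of the power constraints.
\end{proof}

\subsection{Capacity-Achieving Cases}\label{sub_cap}
Dividing the outputs in \eqref{eq_model} by $a$ and $b$ gives unit source gains
and noises $Z_1/a$ and $Z/b$. Following~\cite{cover,zjgc}, the channel is
\emph{degraded} if $Z/b-Z_1/a$ is independent of $Z_1$, and \emph{reversely
degraded} if this difference is independent of $Z$. In half-duplex mode these
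terms refer to the listening phase.

\begin{Theorem}[\textbf{Capacity-achieving cases}]\label{thm_capacity}
For the channel of Section~\ref{sec_model}, the following hold.
\begin{enumerate}
\item[(i)] The channel is degraded if and only if
$\rho=b/a=\sqrt{\gamma_{31}/\gamma_{21}}$. In that case DF achieves the
capacity, which is
\begin{align*}
C_{\rm full}=\max_{0\le r\le1}\min\Bigl\{&\Gamma\bigl((1-r^2)a^2P_1\bigr),\
\Gamma\bigl(b^2P_1+c^2P_2+2rbc\sqrt{P_1P_2}\bigr)\Bigr\},\\
C_{\rm half}=\max_{0\le r\le1}\min\Bigl\{&
\alpha\Gamma\bigl(a^2P_1^{(1)}\bigr)
+(1-\alpha)\Gamma\bigl((1-r^2)b^2P_1^{(2)}\bigr),\\
&\alpha\Gamma\bigl(b^2P_1^{(1)}\bigr)
+(1-\alpha)\Gamma\Bigl(b^2P_1^{(2)}+c^2P_2+2rbc\sqrt{P_1^{(2)}P_2}\Bigr)\Bigr\}.
\end{align*}
\item[(ii)] The channel is reversely degraded if and only if
$\rho=a/b=\sqrt{\gamma_{21}/\gamma_{31}}$. In that case direct transmission
(CF with a constant description) achieves the capacity, which is
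\[
C_{\rm full}=\Gamma(b^2P_1),\qquad
C_{\rm half}=\alpha\Gamma\bigl(b^2P_1^{(1)}\bigr)
+(1-\alpha)\Gamma\bigl(b^2P_1^{(2)}\bigr).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
The covariances of $Z/b-Z_1/a$ with $Z_1$ and $Z$ are $\rho/b-1/a$ and
$1/b-\rho/a$, which proves the two equivalences. In case (i), $\rho\le1$
forces $a\ge b$. Propositions~\ref{prop_upper} and~\ref{prop_df} then give the
capacity $\max_r\min\{A(r),B(r)\}$, which is the displayed expression. In case
(ii), $a\le b$, so $A(r)\le\sum_j\alpha_j\Gamma(b^2p_j)$ for all $r$. Direct
transmission achieves this bound.
\end{proof}

\begin{Remark}
The proof includes the case $a=b$, $\rho=1$, where the upper-bound formulas
used in~\cite{zjgc} contain the ratio $0/0$.
\end{Remark}

\subsection{Compress-and-Forward and Amplify-and-Forward}\label{sub_cf}
The other theorems of~\cite{zjgc} are statements about three explicit rate
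formulas. We take these formulas as definitions; their achievability is
neither used nor reproved here. Let $x$ be the source power while the relay
listens, let $y=P_2$, and put
\[
d=(a-\rho b)^2,\qquad e=1-\rho^2,\qquad
G=\frac{d\,x}{e+w},\qquad S=b^2x+G,
\]
with $G=0$ if any of $d,x,y$ is zero. The rates are
\[
R_{\text{cf-full}}=\Gamma(S),\qquad
R_{\text{cf-half}}=\alpha\Gamma(S)+(1-\alpha)\Gamma\bigl(b^2P_1^{(2)}\bigr),
\qquad R_{\text{af}}=\tfrac12\Gamma(S).
\]
Using $a^2+b^2-2\rho ab=d+b^2e$, as in~\cite{zhouyu}, the forwarding noise $w$
can be written as
\begin{equation}\label{eq_w}
w=\frac{(1+b^2x)e+d\,x}{\varphi}\quad\text{for CF},\qquad
w=\frac{1+a^2x}{c^2y}\quad\text{for AF}.
\end{equation}
Here $\varphi=c^2y$ in full-duplex mode, and
\[
\varphi=(1+b^2x)\biggl[\Bigl(1+\frac{c^2y}{1+b^2P_1^{(2)}}\Bigr)^{(1-\alpha)/\alpha}-1\biggr]
\]
in half-duplex mode. In both cases $\varphi$ is strictly increasing in $y$ and
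does not depend on $\rho$.

\begin{Theorem}[\textbf{Negative correlation for CF and AF}]\label{thm_negative}
For $x,y>0$, all three rates are strictly decreasing in $\rho$ on $[-1,0]$.
\end{Theorem}

\begin{proof}
On this interval $e\ge0$ increases and $d>0$ decreases, both strictly. Hence
$e/d$ and $1/d$ increase strictly. By \eqref{eq_w}, so does $w/d$, and
therefore so does $x/G=e/d+w/d$.
\end{proof}

\begin{Remark}
This proves \cite[Theorems 2 and 4]{zjgc}. For CF, the role of the effective
gain $d/e$ is already pointed out in \cite[Section III-E]{zjgc}.
\end{Remark}

\section{Optimal Power Allocation}\label{sec_power}
\subsection{Individual Power Constraint at the Relay}
The next statement is \cite[Theorem 5]{zjgc}.

\begin{Theorem}\label{thm_relay}
For fixed source powers and any $\rho\in[-1,1]$, all three rates are
nondecreasing in $y$. It is therefore optimal for the relay to spend its whole
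budget.
\end{Theorem}

\begin{proof}
By \eqref{eq_w}, $w$ is nonincreasing in $y$, so $G$ is nondecreasing.
\end{proof}

\subsection{Total Power Constraint}
Consider full-duplex CF or AF under the constraint $x+y\le T$. For a total
budget $P_t$, we have $T=P_t$ for CF and $T=2P_t$ for AF. By
Theorem~\ref{thm_relay} we may take $y=T-x$. If $d=0$, then $S=b^2x$ and $x=T$
is optimal, so assume $d>0$.

In both schemes, $G$ is $c^2d\,xy$ divided by an affine function of $(x,y)$.
Multiplying the constant term of that function by $(x+y)/T=1$ gives the common
form
\begin{equation}\label{eq_S}
S=b^2x+\frac{xy}{uy+vx},\qquad 0<x\le T,
\end{equation}
where
\[
(u,v)=\frac1{c^2d\,T}\times
\begin{cases}
\bigl(e(1+c^2T),\ e(1+b^2T)+d\,T\bigr)&\text{for CF},\\
\bigl(1+ec^2T,\ 1+a^2T\bigr)&\text{for AF}.
\end{cases}
\]

\begin{Theorem}\label{thm_total}
Let $d>0$. Along the line $y=T-x$, the rates $R_{\text{\rm cf-full}}$ and
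$R_{\text{\rm af}}$ are concave in $x\in(0,T]$. If $b^2v\ge1$, then $x^*=T$ is
optimal. If $b^2v<1$ and $u>0$, the unique optimum is
\begin{equation}\label{eq_opt}
x^*=\frac{T}{u-v}\biggl(u-\sqrt{\frac{uv}{1+b^2(u-v)}}\biggr)
\end{equation}
for $u\ne v$, and $x^*=T(1+b^2u)/2$ for $u=v$. In the remaining case, which is
CF with $\rho=\pm1$ and $b<c$, the supremum is approached as $x\downarrow0$.
\end{Theorem}

\begin{proof}
We have $u=0$ only for CF with $e=0$. Then $v=1/c^2$ and $S=b^2x+c^2y$, and
the claims follow. Otherwise put $\Lambda=uy+vx>0$. Differentiating
\eqref{eq_S} and using the identity
$(v-u)(uy^2-vx^2)=uvT^2-\Lambda^2$, we get
\[
S'=b^2+\frac{uy^2-vx^2}{\Lambda^2},\qquad S''=-\frac{2uvT^2}{\Lambda^3}<0 .
\]
The rates are concave because $\Gamma$ is concave and increasing. Since
$S'(0)>0$ and $S'(T)=b^2-1/v$, the optimum is interior exactly when $b^2v<1$.
For $u\ne v$, the same identity turns $S'=0$ into
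$(1+b^2(u-v))\Lambda^2=uvT^2$, and $x=(uT-\Lambda)/(u-v)$ gives
\eqref{eq_opt}. For $u=v$, solve $S'=b^2+(T-2x)/(uT)=0$.
\end{proof}

\begin{Remark}
For CF with $|\rho|<1$, put $\gamma'=d/e$. The condition $b^2v<1$ becomes
$\gamma'(c^2-b^2)T>b^2(1+b^2T)$, and
\[
u-v=\frac{c^2-b^2-\gamma'}{c^2\gamma'},\qquad
1+b^2(u-v)=\frac{(c^2-b^2)(\gamma'+b^2)}{c^2\gamma'}.
\]
Thus \eqref{eq_opt} is the allocation of \cite[Theorem 6]{zjgc}. For AF with
$e=0$, it gives the two fully correlated allocations of
\cite[Theorem 7]{zjgc}.
\end{Remark}

\section{A Numerical Example}\label{sec_num}
For AF with $0<|\rho|<1$, Theorem~\ref{thm_total} differs in general from the
third formula of \cite[Theorem 7]{zjgc} in the arXiv version. That formula is
derived from a model with independent noises. The model changes the power
received at the relay, and so it does not preserve the AF rate.

Take $a=b=1$, $c^2=8$, $\rho=1/2$, and $T=1$. Then
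\[
S=x+\frac{2x(1-x)}{7-5x}=1-\frac{7(1-x)^2}{7-5x}.
\]
The unique optimum is $x=1$, in agreement with Theorem~\ref{thm_total}. The
formula of~\cite{zjgc} gives
$\frac3{23}\bigl(9-\sqrt{96/31}\bigr)\approx0.944$. The capacity results are
not affected by this correction.

\section{Conclusion}\label{sec_conc}
We have derived the capacity of the degraded and reversely-degraded Gaussian
relay channels from the point-to-point Gaussian coding theorem, in full-duplex
mode and in half-duplex mode with a fixed schedule. The key step is that a
noisy observation of $X_1-\lambda X_2$, together with independent noise,
suffices to simulate both the relay and the destination. The CF and AF results
follow from a common expression for the three rates, which also yields one
allocation formula for full-duplex CF and for AF.

\appendix[Proof of Proposition~\ref{prop_p2p}]
Both arguments are classical; see \cite[Ch.~9]{coverthomas} for (a) and
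\cite{shannon} for (b).

(a) Conditioning reduces entropy, so
$h(W(i)\mid M,D,W^{i-1})\ge h(W(i)\mid M,D,W^{i-1},X(i))=h(Z_0(i))$. Also
$\E W(i)^2=1+\E X(i)^2$. The chain rule and the Gaussian entropy bound give
\[
I(M;W^n,D)=\sum_iI(M;W(i)\mid D,W^{i-1})
\le\sum_i\bigl[h(W(i))-h(Z_0(i))\bigr]\le\sum_i\Gamma\bigl(\E X(i)^2\bigr).
\]
Now apply the concavity of $\Gamma$ within each phase.

(b) Let $O$ be the observed vector, let $f(o)$ be its density, and let
$f(o\mid u)$ be its density given that the word $u$ was sent. Give each word
$u$ the score $\log_2[f(O\mid u)/f(O)]$, and decode to the unique word whose
score exceeds $n(R+\epsilon)$. The score of the true word is a sum of
independent terms, with total mean $\sum_i\Gamma(\tau_i)$ and total variance at
most a constant times $n$. By Chebyshev's inequality, it exceeds the threshold
with probability tending to one. Any other word $\tilde U$ is independent of
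$O$, so $\E[f(O\mid\tilde U)/f(O)]=1$. By Markov's inequality, its score
exceeds the threshold with probability at most $2^{-n(R+\epsilon)}$. The union
bound over the other words is at most $2^{-n\epsilon}$. \qed

\end{document}
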